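# Hardness of Learning Logic Programs with Nearly Functional Background Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horváth, Sloan, and Turán proved that a single nonrecursive Horn clause of unbounded size is polynomially PAC-learnable, in an extended representation language, if the background knowledge is the graph of a unary partial function. We show that three additional ground atoms, one in each of three connected components, make it coNEXPTIME-complete to decide whether a consistent clause exists. This holds for a unary target predicate and one negative example, and it matches the complexity for arbitrary background knowledge. It follows, without complexity assumptions, that these concepts are not polynomially PAC-learnable in any polynomial-time evaluable language that describes only single-clause concepts. If the arity $m$ of the target predicate may grow, then one additional atom can already raise the VC-dimension over $n\ge3$ constants to the maximum $n^m$.

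## 1 Introduction

One way to obtain efficient algorithms in inductive logic programming is to restrict the background knowledge and leave the target clause unrestricted. The product homomorphism method has led to such algorithms for forests and unions of cycles [8], and for unary function graphs [6]. Horváth, Sloan, and Turán [7] extended these results to all digraphs of outdegree at most 1. Their algorithm finds a consistent hypothesis in polynomial time even if every consistent clause is exponentially long, because it abbreviates long paths by new predicates. They ask whether the method applies to more general classes of digraphs.

A modest generalization is to allow a bounded number of exceptions. The *excess* of a digraph is the least number of edges whose deletion leaves every outdegree at most 1. One might expect to handle a few exceptional atoms by case distinctions and further abbreviations.

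We show that this is impossible. For excess three and a unary target predicate, deciding whether there is a consistent clause of any size is coNEXPTIME-complete (Theorem 3). Each connected component of our hard instances has excess one, which is optimal by [7]. Consequently, no efficiently evaluable language for single-clause concepts gives short descriptions to all of them (Theorem 4). A simpler example shows that if the arity may grow, then total excess one already forces exponential sample size (Theorem 5). For fixed arity we do not know whether three is the least total excess that gives hardness.

For unrestricted structures, the existence of a homomorphism from a product was shown to be NEXPTIME-complete by Willard [12]. Ten Cate and Dalmau [3] proved this for digraphs and derived coNEXPTIME-hardness for unary conjunctive queries. Ten Cate, Dalmau, Funk, and Lutz [4] showed that hardness persists if every cycle of the target structure passes through one of a fixed number of distinguished vertices. None of these results bounds the excess. For tree-shaped data with an additional unary predicate, ten Cate, Funk, Jung, and Lutz [5], building on Kietz [9], proved NP-hardness, and non-learnability unless RP = NP.

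Like [3, 12], we start from an exponential tiling problem. Those reductions write the instance into the relations of the structures. Our background graphs have no room for this. They are subdivisions of one fixed digraph of maximum degree three, and each is determined by five lengths. We therefore encode the instance in the *positions* of the positive examples on two directed paths. Two cycles of coprime lengths decode these positions, using the congruence arithmetic that also underlies [7, 8].

Sections 2 and 3 introduce the graphs and the learning problem. Section 4 restates the tiling problem as a labeling problem on the Boolean cube. Section 5 contains the reduction and the main results. Section 6 treats excess one, and Section 7 lists open problems.

## 2 Graphs and nearly functional graphs

All graphs are directed, and connectivity ignores the directions of edges. The *product* of $G_1,\dots,G_r$ has vertex set $\prod_e V(G_e)$, with an edge from $\vec u$ to $\vec v$ iff $(u_e,v_e)\in E(G_e)$ for all $e$. We write $G^r$ if all factors equal $G$. A *homomorphism* is a map of vertices that sends edges to edges. The *excess* of $G$ equals
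$$\sum_{v\in V(G)}\max\{0,\operatorname{outdeg}(v)-1\}.$$
The graphs of excess 0 are the unary partial function graphs.

Let $d\ge2$. A *fork* consists of two directed paths of length $d$ from a common vertex to two distinct *ends*. It is *wide* if the paths share only their first vertex, and *narrow* if they share all but their last vertices. The vertices other than the ends are *inner*. When a fork is attached to a graph, its inner vertices are new.

For positive integers $p,q,N,W$ we define three connected graphs.

- $K$ consists of two disjoint directed cycles, with edges $\alpha_j\to\alpha_{j+1}$ ($j\in\mathbb Z_p$) and $\beta_j\to\beta_{j+1}$ ($j\in\mathbb Z_q$), and a narrow fork with ends $\alpha_0,\beta_0$. The vertices $\alpha_j$ and $\beta_j$ are called *cyclic*.
- $S$ consists of a path $z_0\to\dots\to z_N$ and a narrow fork with ends $z_0,z_N$.
- $D$ consists of a path $z_{-W}\to\dots\to z_{N+W}$ and a wide fork with ends $z_0,z_N$.

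In each of them, one vertex has outdegree 2 and all others have outdegree at most 1. Their disjoint union, denoted $\mathcal B(p,q,d,N,W)$, has excess three.

## 3 Learning simple logic programs

### 3.1 The learning problem

We use the setting of [7]. There are constants $a_1,\dots,a_n$, a binary background predicate $R$, and a target predicate $P$ of arity $m$. The *background knowledge* $\mathcal B$ is a set of ground $R$-atoms, regarded as a graph on the constants. A *basic clause* has a $P$-atom as its head and $R$-atoms in its body, with variables and constants as arguments.

A basic clause *covers* a ground atom $A$ if some substitution maps its head to $A$ and its body into $\mathcal B$. The set of covered atoms is a *concept*, and $\mathcal C_{\mathcal B,m}$ is the class of all concepts. A *polynomial PAC-learning algorithm* receives $\mathcal B$ and runs in time polynomial in $m$, $n$, $1/\varepsilon$, and $1/\delta$. As in [7], the size of the target clause is not a parameter.

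The *consistency problem* takes as input $\mathcal B$ and sets $E^+\ne\emptyset$ and $E^-$ of ground $P$-atoms. It asks whether some concept contains $E^+$ and is disjoint from $E^-$. For excess 0 it is solvable in polynomial time [7].

### 3.2 The product homomorphism theorem

The vertices $(a,\dots,a)$ of $\mathcal B^r$ are called *product constants*. We need the following theorem of Horváth and Turán [8], and recall its proof.

**Theorem 1.** *Let $\mathcal B$ be arbitrary, let $E^+=\{P(b_{e,1},\dots,b_{e,m}):1\le e\le r\}$ with $r\ge1$, and put $\vec b_j=(b_{1,j},\dots,b_{r,j})$. There is a smallest concept $G_{\mathcal B}(E^+)$ containing $E^+$. It contains $P(c_1,\dots,c_m)$ iff some homomorphism $\mathcal B^r\to\mathcal B$ maps every $\vec b_j$ to $c_j$ and every product constant $(a,\dots,a)$ to $a$.*

*Proof.* Take the clause with head $P(\vec b_1,\dots,\vec b_m)$ whose body lists the edges of $\mathcal B^r$. Read product constants as constants and all other vertices as variables. This clause covers exactly the atoms that admit a homomorphism as stated. The projections show that it covers $E^+$.

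If any clause covers $E^+$, then its $r$ substitutions combine into a map to $\mathcal B^r$. Composing this map with a homomorphism as stated shows that the clause also covers $P(c_1,\dots,c_m)$. □

Thus a sample is inconsistent iff some negative example belongs to $G_{\mathcal B}(E^+)$. The homomorphism witnessing this has at most exponential size, so the consistency problem is in coNEXPTIME.

## 4 Cube systems

An *$i$-edge* of $\{0,1\}^t$ is a pair $(x,x')$ in which $x'$ arises from $x$ by changing the $i$-th bit from 0 to 1. We write $\mathbf0$ and $\mathbf1$ for the constant words.

A *cube system* consists of a finite set $U$, a *rank* function $\rho:U\to\{0,\dots,t\}$, elements $u_\bot,u_\top$ of ranks $0$ and $t$, and nonempty relations $Q_1,\dots,Q_t\subseteq U^2$. We require $\rho(u')=\rho(u)+1$ whenever $(u,u')\in Q_i$.

A *solution* is a map $F:\{0,1\}^t\to U$ with $F(\mathbf0)=u_\bot$ and $F(\mathbf1)=u_\top$ such that $(F(x),F(x'))\in Q_i$ for every $i$ and every $i$-edge $(x,x')$. In a *weak solution*, an $i$-edge may instead satisfy $F(x)=F(x')$ or $(F(x'),F(x))\in Q_i$.

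**Lemma 1.** *Every weak solution is a solution.*

*Proof.* Every edge of the cube lies on an increasing path of length $t$ from $\mathbf0$ to $\mathbf1$. Along this path the rank of $F$ rises from $0$ to $t$, by at most 1 in each step. So it rises in every step, which excludes both additional possibilities. □

The *tiling problem* takes as input a set $\Theta$ of tiles, relations $H,H'\subseteq\Theta^2$, a tile $\tau_0$, and $k\ge1$ in unary. It asks for a tiling of the $2^k\times2^k$ square with $\tau_0$ at the origin, horizontally consecutive tiles in $H$, and vertically consecutive tiles in $H'$. This problem is NEXPTIME-hard. The version used in [3] prescribes a prefix of the first row. It reduces to ours by adding a private copy of each prefix tile and letting each copy force the next one to its right.

**Lemma 2.** *Deciding whether a cube system has a solution is NEXPTIME-hard.*

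*Proof.* We use the classical embedding of a grid in a cube by Gray codes.

A *type* is a pair $a=(\omega,\mu)\in\{0,\dots,k\}\times\{1,\dots,k+1\}$. The type $\operatorname{tp}(g)$ of $g\in\{0,1\}^k$ consists of its number $|g|$ of ones and the position of its first one, taken to be $k+1$ for the zero word. Changing bit $i$ from 0 to 1 changes the type $a$ to
$$a\oplus i=(\omega+1,\min\{\mu,i\}).$$
Put $\nu(a)=1$ if $\omega$ is even, and $\nu(a)=\mu+1$ otherwise. The reflected Gray code lists all words of $\{0,1\}^k$, starting from the zero word. The successor of $g$ is obtained by flipping bit $\nu(\operatorname{tp}(g))$, and for the last word this number is $k+1$ [10, Section 7.2.1.1].

Given a tiling instance, let $t=2k+1$. The set $U$ consists of

- the triples $(a,a',\tau)$, with types $a=(\omega,\mu)$, $a'=(\omega',\mu')$ and $\tau\in\Theta$, of rank $\omega+\omega'$;
- the integers $j=1,\dots,t$, of rank $j$.

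Let $u_\bot=((0,k+1),(0,k+1),\tau_0)$ and $u_\top=t$.

For $i\le k$, the relation $Q_i$ consists of the pairs $(j,j+1)$ with $1\le j<t$, and the pairs $((a,a',\tau),(a\oplus i,a',\tau'))\in U^2$ satisfying
$$\nu(a)=i\ \Rightarrow\ (\tau,\tau')\in H,\qquad \nu(a\oplus i)=i\ \Rightarrow\ (\tau',\tau)\in H. \tag{1}$$
The relation $Q_{k+i}$ is defined in the same way for the second type and $H'$. Finally, $Q_t$ consists of the pairs $(u,\rho(u)+1)$ in which $u$ is a triple. This system can be computed in polynomial time.

By induction along increasing paths from $\mathbf0$, every solution has the form
$$F(g,g',0)=(\operatorname{tp}(g),\operatorname{tp}(g'),\tau(g,g')),\qquad F(g,g',1)=|g|+|g'|+1.$$
A map of this form is a solution iff $\tau(\mathbf0,\mathbf0)=\tau_0$ and the conditions (1) and their analogues for $H'$ hold along all edges. Index the columns and rows of the square by the Gray code. These conditions then say exactly that $\tau$ is a tiling. □

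## 5 Background knowledge of excess three

We now reduce cube systems to the consistency problem. In the product, each point of the cube will correspond to a chain of paths that carries one element of $U$. Narrow forks let a chain change the way its element is represented in $K$. Wide forks compare the chains of adjacent points.

### 5.1 Homomorphisms from forks

**Lemma 3.** *A map from the two ends of a fork to $V(K)$ extends to a homomorphism from the fork to $K$ iff both images are cyclic and one of the following holds:*

(i) *the images are equal;*

(ii) *the fork is narrow and the images form the set $\{\alpha_0,\beta_0\}$;*

(iii) *the fork is wide and the images form a set $\{\alpha_j,\beta_j\}$ with $0\le j<d$.*

*Proof.* A homomorphism from a wide fork is a pair of directed walks of length $d$ with a common first vertex. For a narrow fork, the walks must also agree before their last step.

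Let $v_d\to\dots\to v_1$ be the inner vertices of $K$. Exactly one walk of length $d$ starts at each cyclic vertex, and the ends of these walks are precisely the cyclic vertices. Exactly two such walks start at $v_i$. They separate in step $i$ and end at $\alpha_{d-i}$ and $\beta_{d-i}$. A wide fork can use these two walks for any $i$, and a narrow fork only for $i=d$. □

### 5.2 Construction of the examples

Fix a cube system. Let $d=\max\{2,|Q_1|,\dots,|Q_t|\}$. Repeating pairs if necessary, write
$$Q_i=\{(u_j,u'_j):(i-1)d<j\le id\}.$$
Let $p=td+|U|+2$ and $q=p+1$. We give each cyclic vertex of $K$ a *label* in $U$. First set
$$\lambda(\alpha_0)=u_\bot,\qquad\lambda(\alpha_{td+1})=u_\top,\qquad \lambda(\alpha_j)=u_j,\quad\lambda(\beta_j)=u'_j\quad(1\le j\le td).$$
At least $|U|$ vertices remain on each cycle. Label them so that every element of $U$ occurs on both cycles.

A *link* is a pair $\{\alpha_j,\beta_{j'}\}$ of vertices with equal labels. A *block* is a list of all links, followed by the same list again. Consider the sequence
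$$\text{block},\ \text{test }1,\ \text{block},\ \text{test }2,\ \dots,\ \text{block},\ \text{test }t,\ \text{block}.$$
Its individual entries, links and tests, are the *events* $e=1,\dots,r$. We have $r\le t+2(t+1)pq$. Let $L=r-t$ be the number of link events.

Each event has a set $\Pi_e$ of *admissible pairs*. For a link event, the only admissible pair is that link. For test $i$, the admissible pairs are $\{\alpha_j,\beta_j\}$ with $(i-1)d<j\le id$.

Put $W=(2r+2)pq$. By the Chinese remainder theorem, we can choose for each event an integer $s_e$ with $W+2epq\le s_e<W+(2e+1)pq$ such that

- $s_e\equiv j\pmod p$ and $s_e\equiv j'\pmod q$, if $e$ is the link $\{\alpha_j,\beta_{j'}\}$;
- $s_e\equiv id\pmod{pq}$, if $e$ is test $i$.

Since $pq>d$,
$$\text{the intervals } I_e=[s_e-d,\,s_e]\text{ are pairwise disjoint and lie in }[W+1,\,2W-2]. \tag{2}$$
They occur in the order of the events. Choose $N$ with $3W\le N<3W+p$ and $N\equiv td+1\pmod p$, and let $\mathcal B=\mathcal B(p,q,d,N,W)$.

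For a link event, put $G_e=S$ and $w_e=0$. For a test, put $G_e=D$ and $w_e=W$. Let $b_e$ be the vertex $z_{N-s_e}$ of $G_e$. The sample is
$$E^+=\{P(b_1),\dots,P(b_r)\},\qquad E^-=\{P(\alpha_0)\}.$$
All these numbers are polynomially bounded in the size of the cube system. Hence $\mathcal B$ and the sample can be written down in polynomial time.

### 5.3 The product of the positive examples

We determine the connected component of $\vec b=(b_1,\dots,b_r)$ in $\mathcal B^r$.

In coordinate $e$, assign to $z_j$ the *time* $(s_e+j)\bmod N$. Assign the time $s_e-j$ to an inner fork vertex that reaches an end in $j$ steps. Every edge of $G_e$ then advances the time by 1 modulo $N$. By (2), we have $0<s_e-w_e$ and $s_e+w_e<N-1$. So the vertices of $G_e$ at time $y\in\{0,\dots,N-1\}$ are

- the *old* vertex $z_{N+y-s_e}$, present iff $y\le s_e+w_e$;
- the *new* vertex $z_{y-s_e}$, present iff $y\ge s_e-w_e$;
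- inner vertices, present iff $s_e-d\le y<s_e$.

The ends of the fork are the old and the new vertex at time $s_e$. The only vertex at time 0 is the old vertex $b_e$. The only vertex at time $N-1$ is new and has an edge to $b_e$. Every other edge outside the fork joins two old vertices or two new vertices.

Let $X$ be the subgraph of $\prod_eG_e$ induced by the tuples whose coordinates all have the same time. It is a union of connected components of $\mathcal B^r$, since an edge of $\mathcal B^r$ keeps each coordinate in its component and advances all times together.

Call a tuple of $X$ *plain* if none of its coordinates is inner. In a plain tuple at time $y$, a link coordinate $e$ is new if $s_e<y$ and old if $s_e>y$. Hence the new link coordinates are those of the first $h$ link events, for some $0\le h\le L$. The test coordinates determine a word $x\in\{0,1\}^t$, where $x_i=1$ iff the coordinate of test $i$ is new. The plain tuples with given $h$ and $x$ form the *wire* $(h,x)$.

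**Lemma 4.** *Every wire is a nonempty directed path. The graph $X$ is obtained from the disjoint union of the wires by adding the following, where all forks have disjoint sets of inner vertices.*

(i) *If $e$ is the $h$-th link event, then for each $x$ there is a narrow fork whose ends are the vertices at time $s_e$ of the wires $(h-1,x)$ and $(h,x)$.*

(ii) *If $e$ is test $i$ and is preceded by $h$ link events, then for each $i$-edge $(x,x')$ there is a wide fork whose ends are the vertices at time $s_e$ of the wires $(h,x)$ and $(h,x')$.*

(iii) *There is an edge from the last vertex of the wire $(L,\mathbf1)$, at time $N-1$, to the first vertex $\vec b$ of the wire $(0,\mathbf0)$.*

*In particular, $X$ is connected.*

*Proof.* Requiring a coordinate to be old or new imposes an upper or a lower bound on the time. So the times of a wire form an interval, with one tuple at each time, and consecutive tuples are joined by an edge. By (2), every test coordinate has both an old and a new vertex throughout $[W,2W]$. Therefore the wires $(h-1,x)$ and $(h,x)$ both contain the time of the $h$-th link event, and all wires are nonempty.

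An edge between plain tuples keeps old coordinates old and new coordinates new, unless it goes from time $N-1$ to time 0. There is only one edge of the latter kind, and it is the edge in (iii).

Now consider a tuple whose coordinate $e$ is inner. Its time lies in $I_e$, so by (2) no other coordinate is inner. The first vertex of a fork has no predecessor, so all neighbors of the tuple also have times in $I_e$. Restricted to $I_e$, every other link coordinate is a single directed path. Every other test coordinate consists of two disjoint directed paths, one old and one new. Thus each choice of old or new in the other test coordinates gives one copy of the fork of $G_e$. These copies are disjoint, and they contain all tuples with inner coordinate $e$ and all edges incident with them. They are the forks in (i) and (ii).

Finally, the forks in (i) connect all wires with the same $x$, and those in (ii) connect wires of adjacent points of the cube. □

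*Example 1.* For the shortened sequence "link, test 1, link", there are six wires $(h,x)$, with $h\in\{0,1,2\}$ and $x\in\{0,1\}$. Four narrow forks arrange them in two chains of three wires. A wide fork joins the middle wires $(1,0)$ and $(1,1)$, and an edge leads from $(2,1)$ back to $(0,0)$.

### 5.4 A combinatorial characterization

A *routing* assigns a cyclic vertex $T(h,x)$ of $K$ to every wire so that

(a) $T(0,\mathbf0)=\alpha_0$ and $T(L,\mathbf1)=\alpha_{td+1}$;

(b) the values of two wires joined by a fork of event $e$ are equal or form a pair in $\Pi_e$.

**Lemma 5.** *There is a homomorphism $X\to\mathcal B$ mapping $\vec b$ to $\alpha_0$ iff there is a routing.*

*Proof.* For each time $y$, define an involution $\pi_y$ of the cyclic vertices by
$$\pi_y(\alpha_j)=\alpha_{y-j},\qquad\pi_y(\beta_j)=\beta_{y-j}.$$
By the congruences defining $s_e$, the map $\pi_{s_e}$ takes the pairs allowed in Lemma 3(ii) or (iii) for the fork of event $e$ exactly onto $\Pi_e$.

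Let $\varphi$ be a homomorphism as stated. Since $X$ is connected, $\varphi$ maps it into $K$. Every wire contains an end of a fork, so it has a vertex with a cyclic image. From the first such vertex onward, the images follow one cycle. Hence $\pi_y(\varphi(v))$, where $y$ is the time of $v$, has the same value for all vertices $v$ of the wire that have a cyclic image. Let this value be $T(h,x)$.

Condition (b) follows from Lemma 3. Also $T(0,\mathbf0)=\pi_0(\alpha_0)=\alpha_0$. By Lemma 4(iii), the last vertex of the wire $(L,\mathbf1)$ is mapped to the cyclic predecessor $\alpha_{-1}$ of $\alpha_0$. Thus
$$T(L,\mathbf1)=\pi_{N-1}(\alpha_{-1})=\alpha_N=\alpha_{td+1}.$$

Conversely, given a routing, map the vertex at time $y$ of the wire $(h,x)$ to $\pi_y(T(h,x))$. This preserves the edges of the wires. By (a), it maps $\vec b$ to $\alpha_0$ and the edge in Lemma 4(iii) to $(\alpha_{-1},\alpha_0)$. By (b) and Lemma 3, it extends to each fork. The extensions are independent, because the forks share no inner vertices. □

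**Lemma 6.** *There is a routing iff the cube system has a solution.*

*Proof.* Let $T$ be a routing. The two vertices of a link have the same label, so $\lambda(T(h,x))$ does not depend on $h$. Call it $F(x)$. By (a), $F(\mathbf0)=u_\bot$ and $F(\mathbf1)=u_\top$. For an $i$-edge $(x,x')$, condition (b) for test $i$ shows that $F(x)$ and $F(x')$ are equal or form a pair of $Q_i$ in one of the two orders. So $F$ is a weak solution, and hence a solution by Lemma 1.

Conversely, let $F$ be a solution. Let $h_i$ be the number of link events before test $i$, and put $h_0=0$ and $h_{t+1}=L$. For $1\le i\le t$ and each $i$-edge $(x,x')$, choose $j$ with $(i-1)d<j\le id$ and $(F(x),F(x'))=(u_j,u'_j)$. Set
$$T(h_i,x)=\alpha_j,\qquad T(h_i,x')=\beta_j.$$
The $i$-edges form a perfect matching of the cube, so this defines each $T(h_i,x)$ exactly once. It satisfies (b) for all tests. For $h=0$ and $h=L$, choose $T(h,x)$ to be a cyclic vertex with label $F(x)$, respecting (a).

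It remains to define $T(h,x)$ for $h_i<h<h_{i+1}$, where $0\le i\le t$. The vertices $T(h_i,x)$ and $T(h_{i+1},x)$ have the same label, and this label occurs on both cycles. So one can pass from the first vertex to the second along at most two links. The link events numbered $h_i+1,\dots,h_{i+1}$ form a block. Take the first required link when it occurs in the first half of the block, and the second when it occurs in the second half. At all other link events leave the value unchanged. Doing this for each $x$ separately satisfies (b) for all link events. □

**Theorem 2.** *For the background knowledge and sample of Section 5.2, $P(\alpha_0)\in G_{\mathcal B}(E^+)$ iff the cube system has a solution.*

*Proof.* If $P(\alpha_0)\in G_{\mathcal B}(E^+)$, restrict the homomorphism of Theorem 1 to $X$ and apply Lemmas 5 and 6.

Conversely, by these lemmas a solution gives a homomorphism $X\to\mathcal B$ mapping $\vec b$ to $\alpha_0$. Extend it to all other components of $\mathcal B^r$ by the first projection. Every tuple of $X$ has a coordinate in $S$ and a coordinate in $D$, so $X$ contains no product constant. The extension therefore maps every $(a,\dots,a)$ to $a$, and Theorem 1 applies. □

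### 5.5 Concept representation and non-learnability

By Theorem 2, the sample is consistent iff the cube system has no solution. Together with Lemma 2 and the upper bound of Section 3.2, this proves our main result.

**Theorem 3.** *The consistency problem is coNEXPTIME-complete for background knowledge of excess three. This holds even if $m=1$, there is one negative example, and the background knowledge has the form $\mathcal B(p,q,d,N,W)$, so that each connected component has excess one.*

The first half of the proof of Theorem 2 does not use the condition on product constants. So Theorem 3 also holds for clauses without constants, that is, for fitting unary conjunctive queries over one database.

In [7], the obstacle of exponentially long clauses is removed by extending the representation language. We now show that no efficiently evaluable extension does this for excess three.

A *representation language* specifies, for each $\mathcal B$, a set of strings, each of which describes a concept in $\mathcal C_{\mathcal B,1}$. We require that valid descriptions be recognizable in polynomial time, given $\mathcal B$. To *evaluate* a description is to decide, given also $\mathcal B$ and a ground atom, whether the atom belongs to the described concept. The language is *succinct* for a family of graphs if, for every $\mathcal B$ in the family, every concept in $\mathcal C_{\mathcal B,1}$ has a description of length at most a fixed polynomial in $n$.

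**Theorem 4.** *Consider $m=1$ and background knowledge of excess at most three.*

(i) *No representation language with polynomial-time evaluation is succinct, and none admits a polynomial PAC-learning algorithm with hypotheses in that language.*

(ii) *Unless EXPTIME = NEXPTIME, the same holds for languages with exponential-time evaluation.*

*Proof.* Run a polynomial PAC-learning algorithm on the uniform distribution over the $n$ ground atoms, with $\varepsilon=1/(2n)$ and $\delta=1/2$. With positive probability it outputs an exact description of the target concept, and this description has polynomial length. So it is enough to rule out succinctness.

In a succinct language, a sample is consistent iff some description of polynomial length agrees with it. In case (ii), trying all such descriptions decides consistency in exponential time. Theorem 3 then gives EXPTIME = NEXPTIME.

In case (i), guessing a description puts consistency in NP. By Theorem 3, coNEXPTIME ⊆ NP ⊆ EXPTIME. Taking complements gives NEXPTIME = EXPTIME = coNEXPTIME, and therefore NEXPTIME ⊆ NP. This contradicts the nondeterministic time hierarchy theorem [11]. □

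The requirement that descriptions denote concepts is necessary here. For fixed $m$, a table of the positive examples predicts well from polynomially many examples, but it need not be equivalent to a basic clause.

## 6 Background knowledge of excess one

When $m$ may grow, one additional atom rules out polynomial learning with any kind of hypothesis. For a fixed structure, exponential growth of the VC-dimension in $m$ is characterized algebraically in [1]. The following elementary example shows that excess one permits the largest value possible.

**Theorem 5.** *For $n\ge3$, let $\mathcal B$ be the directed cycle $j\to j+1$ on $\mathbb Z_n$ with the additional edge $-1\to1$. Then every set of ground $P$-atoms is a concept. Hence $\mathcal C_{\mathcal B,m}$ has VC-dimension $n^m$, and PAC-learning it with sufficiently small constant $\varepsilon$ and $\delta$ requires $\Omega(n^m)$ examples.*

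*Proof.* The body $R(y,y)$ defines the empty concept. By Theorem 1, it remains to show that every homomorphism $\varphi:\mathcal B^r\to\mathcal B$ with $\varphi(a,\dots,a)=a$ for all $a$ is a projection. The sample bound then follows from [2].

The simple directed cycles of $\mathcal B$ have lengths $n$ and $n-1$, and only the shorter one uses the additional edge. So this edge lies on no closed walk of length $n$. Every edge $(x,x+\mathbf1)$ of $\mathcal B^r$ does lie on such a walk. Hence $\varphi(x+\mathbf1)=\varphi(x)+1$.

Two tuples that differ in just one coordinate, where their values are 0 and 1, have a common predecessor. Their images are therefore equal or form the set $\{0,1\}$. Shifting by $j$ gives the following property.

(∗) If two tuples differ in just one coordinate, where their values are $j$ and $j+1$, then their images are equal or form the set $\{j,j+1\}$.

Fix all arguments of $\varphi$ but one, obtaining $g:\mathbb Z_n\to\mathbb Z_n$. Suppose $g(j)\ne g(j+1)$. By (∗), the sequence $g(j+1),g(j+2),\dots,g(j+n)$ joins the two ends of the edge $\{j,j+1\}$ in the undirected $n$-cycle without using this edge. So it uses every other edge, and it can use $\{i,i+1\}$ only in the step from $g(i)$ to $g(i+1)$. It follows that $\{g(i),g(i+1)\}=\{i,i+1\}$ for all $i$. Thus $g(i)\in\{i-1,i\}\cap\{i,i+1\}=\{i\}$. Every such restriction $g$ is therefore constant or the identity.

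Since $\varphi$ is not constant, some restriction, say in coordinate $e$, is the identity. Change one of its fixed arguments from $j$ to $j+1$. By (∗), the new restriction fixes every element outside $\{j,j+1\}$ and maps $j$ into $\{j,j+1\}$. It is not constant, so it is again the identity. Repeating this step reaches every choice of the fixed arguments. Hence $\varphi$ is the $e$-th projection. □

## 7 Remarks and open problems

Among classes defined by a bound on the excess, the learnability theorem of [7] is best possible, since with $m$ as a parameter it fails at excess one. For a unary target predicate, three additional atoms take the consistency problem from polynomial time to coNEXPTIME-completeness.

The complexity of consistency for total excess one and two remains open. Our three atoms have separate tasks: one makes the comparisons, one moves the stored elements, and one provides the choices in $K$. It is not clear whether two of these tasks can be combined.

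The reduction also uses both kinds of components of a partial function graph. The cycles of $K$ store the elements, and the sink of $S$ ends a wire before the next test can reach it. We do not know whether a bounded number of additional atoms causes the same hardness for the total function graphs of [6].
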